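# How Many Evaluators Does Acyclic Preference Evaluation Need? The Optimal Number up to an Additive Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensembling the preference graphs of several language-model judges and then removing cycles recovers the true preferences once there are enough judges. We ask how many judges the *best possible* denoiser needs. For transitive preferences on $n$ candidates, in the noise model of Hu et al. (2024), we determine this number up to an additive constant. Outside one boundary case, which we also settle, it is
$$\frac{\ln n-\frac12\ln\ln n}{I}+O(1),$$
where $I$ is an explicit Chernoff information. A polynomial-time rule, *nested filtering*, attains it. The guarantee of Hu et al. requires order $n^4\log n$ evaluators in the worst case. When evaluators rarely abstain, our threshold is half of what is needed to learn the preference graph, and it is unattainable without transitivity. We also find the exact leading constant for adaptively chosen forced-choice comparisons.

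## 1 Introduction

Large language models are widely used to judge pairs of responses, and their verdicts often contain cycles. The PGED framework of Hu et al. (2024) adds up the preference graphs of $N$ evaluators, removes a feedback arc set, and ranks candidates by descendant count. Its analysis treats each evaluator as a noisy copy of a directed acyclic graph (DAG) $G$, in which true arcs may be flipped and unconnected pairs may receive a random arc. Denoising succeeds if its output is acyclic and contains $G$. With $U$ unconnected pairs, Hu et al. prove that the maximum acyclic subgraph succeeds once $N$ is of order $U^2\log U+\log n$.

This leaves open what the task itself requires. The success criterion is asymmetric: a false arc is harmless unless it closes a cycle, while a single lost true arc is fatal. One can meet it by classifying every pair correctly, which takes an error probability of about $n^{-2}$ per pair. We show that about $n^{-1}$ is necessary and sufficient. At that level a linear number of pairs can be misclassified, so the denoiser must restore every missed arc while letting no false arc close a cycle.

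Our contributions are the following:

- We determine the optimal number of evaluators for transitive preferences up to $O(1)$, for all fixed positive noise rates, and attain it in polynomial time.
- When evaluators rarely abstain, we show that learning $G$ takes twice as many evaluators, and that denoising arbitrary DAGs has a strictly larger leading constant.
- For adaptive forced-choice comparisons we find the exact leading constant. It is the same with and without transitivity.

## 2 Related Work

**Preference aggregation.** The closest result is Theorem 1 of Hu et al. (2024), an upper bound for one denoiser. When the truth is a total order, Caragiannis, Procaccia and Shah (2016) show that logarithmically many Mallows votes are necessary and sufficient. Huang, Sun and Yang (2026) bound the number of comparison graphs that majority voting needs to recover a latent ranking. Braverman and Mossel (2008) and Mao, Weed and Rigollet (2018) study noisy sorting of total orders. Daskalakis et al. (2011) sort partial orders with exact queries. Our difficulty comes from unconnected pairs, which have unknown locations and produce pure noise. We know of no earlier sharp threshold in this setting.

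**Sharp thresholds under noise.** The exponent $I$ is the testing exponent of Chernoff (1952). Related quantities govern exact community recovery (Abbe and Sandon 2015). Adaptive noisy queries were studied by Feige et al. (1994), and exact constants are known for sorting (Gu and Xu 2023) and for threshold functions (Gu, Li and Xu 2025). Our adaptive result shares two ideas with the last paper: tests with unequal error probabilities, and lower bounds from a hidden sparse graph. Ordering items by comparing their neighborhoods is also used in seriation (Janssen and Smith 2022).

## 3 Nested Filtering

### 3.1 Preliminaries

**Noise model.** Fix $\delta_1\in(0,\frac12)$ and $\delta_2\in(0,1]$. The truth is a DAG $G=(V,A)$ with $|V|=n$. Each of $N$ evaluators sees every pair.

- If $(u,v)\in A$, it votes $u\to v$ with probability $1-\delta_1$, and $v\to u$ otherwise.
- If $u$ and $v$ are unconnected, it votes each way with probability $\delta_2/2$, and abstains otherwise.

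We take all votes to be independent. The ensemble weight $w(u,v)$ counts the votes $u\to v$. We call $G$ *transitive* if $(u,v),(v,x)\in A$ implies $(u,x)\in A$.

**Denoisers.** A denoiser is any map, possibly randomized, from the votes to a DAG on $V$. It *succeeds* if that DAG contains $G$. Equivalently, it must output a ranking in which every arc of $G$ points forward.

**Exponents.** Let $D(q\|p)$ be the binary Kullback–Leibler divergence, and put
$$a(q)=D(q\|\delta_1),\qquad b(q)=\ln\tfrac1{\delta_2}+D(q\|\tfrac12),\qquad \rho=2\sqrt{\delta_1(1-\delta_1)},$$
$$\Lambda=\ln\frac{1-\delta_1}{\delta_1},\qquad q_0=\frac1\Lambda\ln\frac{2(1-\delta_1)}{\delta_2},\qquad q_*=\min\{q_0,\tfrac12\},\qquad I=a(q_*).$$
Direct calculation gives $a(q)-b(q)=\Lambda(q-q_0)$ and $a(\frac12)=\ln\frac1\rho$. Hence $q_*>\delta_1$ and $b(q_*)\ge I$. If $\delta_2>\rho$, then $q_*<\frac12$ and $b(q_*)=I$. Otherwise $q_*=\frac12$ and $I=\ln\frac1\rho$.

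### 3.2 Graph Thresholding

Define the *dissent* against $u\to v$ by $d(u,v)=w(v,u)$ if nobody abstained on the pair, and $d(u,v)=\infty$ otherwise. Let $H_t$ be the graph of all $(u,v)$ with $d(u,v)\le t$. Our base threshold is
$$k=\lceil q_*N\rceil-1<N/2 .$$

Fix $\delta_1<q_-<q_*<q_+<1-\delta_1$, with $q_+<\frac12$ whenever $q_*<\frac12$. The *strict* graph $H^-=H_{q_-N}$ has few false arcs, and the *loose* graph $H^+=H_{q_+N}$ misses few true arcs. By the monotonicity of $a$ and $b$, we can fix $\sigma>0$ with
$$
\begin{aligned}
(1+\sigma)I&<\min\{b(q_-),\ a(1-q_-),\ a(q_+)\},\\
\sigma I&<\min\{a(q_-),\ b(\min\{q_+,\tfrac12\}),\ a(1-q_+)\}.
\end{aligned}\tag{1}
$$
Set $T=2\lceil3/\sigma\rceil$.

### 3.3 Graph Filtering

If $u\to v$ is true and $G$ is transitive, then $u$ beats everything that $v$ beats. We count the apparent counterexamples:
$$c(u,v)=\big|\{x\notin\{u,v\}:\ (v,x)\in H^-,\ (u,x)\notin H^+\}\big|.$$
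A large $c(u,v)$ vetoes the arc $u\to v$. A large $c(v,u)$ suggests that $u$ lies far above $v$, and we then tolerate more dissent.

> **Algorithm 1: Nested Filtering**
>
> **Input:** ensemble weights $w$.
> 1. Compute $d$, $H^-$, $H^+$ and $c$.
> 2. Let $F$ consist of all $(u,v)$ with $u\ne v$ such that
> $$c(u,v)\le T\quad\text{and}\quad d(u,v)\le k+\max\{0,\ c(v,u)-T\}.$$
> 3. Return $F$ if it is acyclic. Otherwise return any acyclic subgraph of $F$.

The main cost is one $n\times n$ matrix product. The extra tolerance restores the missed true arcs, but it also admits many false ones. The proof shows that a false arc gains probability only by pointing downward in $G$, and that these gains cancel around any cycle.

## 4 Theoretical Analysis

Fix $\eta\in(0,1)$. Let $N_{\rm tr}(n)$ be the least $N$ for which some denoiser succeeds with probability at least $1-\eta$ on every transitive $G$. Implied constants may depend on $\delta_1,\delta_2,\eta$.

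**Theorem 1.** *Let $\kappa=\frac12$ if $\delta_2\ne\rho$, and $\kappa=0$ if $\delta_2=\rho$. Then*
$$N_{\rm tr}(n)=\frac{\ln n-\kappa\ln\ln n}{I}+O(1).$$
*More precisely, let $p_N=N^{-\kappa}e^{-NI}$. There is $C=C(\delta_1,\delta_2)$ such that, whenever $N=(1+o(1))\ln n/I$:*

1. *Algorithm 1 fails with probability at most $Cnp_N+o(1)$, uniformly over transitive $G$.*
2. *Every denoiser succeeds with probability at most $C/(np_N)+o(1)$ on some transitive $G$.*

The proof is in Appendix B. Thus a bounded number of additional evaluators raises the optimal success probability from 1% to 99%, however large $n$ is.

The output can also be required to be a subgraph of the ensemble, as in PGED. Indeed, a true arc has zero weight with probability $\delta_1^N=o(n^{-2})$, because $\ln\frac1{\delta_1}>2\ln\frac1\rho\ge2I$.

We next compare with two harder tasks. Define $N_{\rm learn}$ like $N_{\rm tr}$, but require the output to equal $G$. Define $N_{\rm dag}$ like $N_{\rm tr}$, but over all DAGs.

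**Theorem 2.** *Suppose $\delta_2>\rho$, and let*
$$B=-\ln\Big(\sqrt{\delta_2/2}\,\big(\sqrt{\delta_1}+\sqrt{1-\delta_1}\big)\Big),\qquad J=\sup_{\delta_1<q<1/2}\min\Big\{a(q),\frac{b(q)}2,\frac{a(1-q)}2\Big\}.$$

1. *$N_{\rm learn}(n)=(2\ln n-\frac12\ln\ln n)/I+O(1)$.*
2. *$B<I$, and $(1-o(1))\ln n/B\le N_{\rm dag}(n)\le(1+o(1))\ln n/J$.*

The proof is in Appendix C. The upper bound in part 2 is attained by thresholding and then applying the descendant-count ranking of PGED.

Hu et al. also propose a heuristic, ActiveGED, that chooses which pairs to compare. In our adaptive model, each query returns one fresh vote on a pair chosen using the earlier answers.

**Theorem 3.** *Suppose $\delta_2=1$. The least query budget that allows success with probability at least $1-\eta$ is*
$$(1+o(1))\binom n2\frac{\ln n}{\ln(1/\rho)},$$
*both over transitive DAGs and over all DAGs.*

The proof is in Appendix D.

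## 5 Case Study

Consider judges that must choose ($\delta_2=1$) and flip one true preference in ten ($\delta_1=0.1$). The theorems give the following asymptotic costs.

| Task | Votes per pair, divided by $\ln n$ |
|---|---|
| Learn a transitive $G$ | 17.80 |
| Denoise an arbitrary DAG | between 8.96 and 13.4 |
| Denoise a transitive $G$ | 8.90 |
| Denoise adaptively, either class | 1.96 |

For weak judges, with $\delta_1=\frac12-\epsilon$ and $\epsilon\to0$, we have $I\sim\epsilon^2/2$ and $\ln\frac1\rho\sim2\epsilon^2$. For transitive preferences, the costs of learning, denoising and adaptive denoising then approach the ratio $8:4:1$.

## 6 Conclusion

For transitive preferences, denoising becomes possible when a single pair can be classified with error of order $1/n$. Nested filtering reaches this limit to within a constant number of evaluators. The exact non-adaptive constant for arbitrary DAGs remains open.

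## Appendix A: Limitation

We assume known noise rates and independence across pairs. The upper bound of Hu et al. needs neither. Our results are asymptotic and worst-case, the constant in Theorem 1 is large and not optimized, and we report no experiments.

## Appendix B: Proof of Theorem 1

### B.1 Errors on a single pair

A true arc is absent from $H_t$ with probability $\alpha(t)$. A given orientation of an unconnected pair is present with probability $\beta(t)$. The reverse of a true arc is present with probability $\gamma(t)$. Here
$$\alpha(t)=\mathbb P(\mathrm{Bin}(N,\delta_1)>t),\quad \beta(t)=\delta_2^N\,\mathbb P(\mathrm{Bin}(N,\tfrac12)\le t),\quad \gamma(t)=\mathbb P(\mathrm{Bin}(N,1-\delta_1)\le t).$$
For $\delta_1<q<1-\delta_1$, Chernoff's bound gives
$$\alpha(qN)\le e^{-Na(q)},\qquad\beta(qN)\le e^{-Nb(\min\{q,1/2\})},\qquad\gamma(qN)\le e^{-Na(1-q)}.\tag{2}$$

For fixed $p,q\in(0,1)$ and an integer $j=qN+O(1)$, Stirling's formula gives
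$$\mathbb P(\mathrm{Bin}(N,p)=j)=\Theta\big(N^{-1/2}e^{-ND(q\|p)}\big).\tag{3}$$
If $q\ne p$, the tail beyond $j$, away from $pN$, has the same order because its terms decay geometrically. Write $\alpha=\alpha(k)$ and $\beta=\beta(k)$. When $q_*=\frac12$ we have $\beta=\Theta(\delta_2^N)$. Therefore
$$\alpha+\beta=O(p_N)\ \text{ always},\qquad \beta=\Theta(p_N)\ \text{ if }\delta_2\ge\rho.\tag{4}$$

We also need the effect of raising the threshold. Put $\theta=\frac{(1-q_*)\delta_1}{q_*(1-\delta_1)}<1$ and $M=2/q_*\ge4$. For integers $s\ge0$,
$$\alpha(k+s)\le\theta^s\alpha,\qquad\beta(k+s)\le M^s\beta.\tag{5}$$
The first bound holds because consecutive atoms of $\mathrm{Bin}(N,\delta_1)$ have ratio at most $\theta$ from $k+1\ge q_*N$ onward. The second follows from
$$\beta(j+1)\le\Big(1+\frac{N-j}{j+1}\Big)\beta(j)\le M\beta(j)\qquad(k\le j<N),$$
since $\beta(j)$ is constant for $j\ge N$.

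### B.2 Analysis of Algorithm 1

Let $G$ be transitive, and let $\Gamma(v)$ be the out-neighborhood of $v$ in $G$. Put
$$h(v)=|\Gamma(v)|,\qquad g(u,v)=|\Gamma(v)\setminus\Gamma(u)|.$$
Then $g(v,u)-g(u,v)=h(u)-h(v)$. If $(u,v)\in A$, then $g(u,v)=0$ and $h(u)>h(v)$.

**Lemma 1.** *List $\Gamma(u)$ as $v_1,v_2,\dots$ with $h$ non-increasing. Then $h(u)-h(v_i)\ge i$.*

*Proof.* Transitivity gives $\Gamma(v_i)\subseteq\Gamma(u)$. Since $h$ strictly decreases along arcs, none of $v_1,\dots,v_i$ belongs to $\Gamma(v_i)$. ∎

**Lemma 2.** *If $N=(1+o(1))\ln n/I$, then with probability $1-O(1/n)$, all distinct $u,v$ satisfy*
$$\tfrac12g(u,v)-T\le c(u,v)\le g(u,v)+T.\tag{6}$$

*Proof.* Let $r=T/2$, so that $\sigma r\ge3$. By (1) and (2), the following hold for large $n$.

- An ordered pair outside $A$ lies in $H^-$ with probability at most $n^{-1-\sigma}$, and in $H^+$ with probability at most $n^{-\sigma}$.
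- An arc of $A$ is absent from $H^+$ with probability at most $n^{-1-\sigma}$, and from $H^-$ with probability at most $n^{-\sigma}$.

A given vertex has $r$ or more false out-arcs in $H^-$ with probability at most $(n\cdot n^{-1-\sigma})^r\le n^{-3}$. The same bound holds for $r$ or more true out-arcs absent from $H^+$. Suppose that neither happens at any vertex. Every $x$ counted by $c(u,v)$ lies in $\Gamma(v)\setminus\Gamma(u)$, or gives a false arc $(v,x)\in H^-$, or gives a true arc $(u,x)\notin H^+$. This proves the upper bound.

For the lower bound, let $m\ge g(u,v)-1$ be the size of $\Gamma(v)\setminus(\Gamma(u)\cup\{u\})$. If $m<T$, the bound is trivial. Otherwise, each of these $m$ vertices goes uncounted with probability at most $2n^{-\sigma}$, independently of the others. At least half go uncounted with probability at most
$$2^m(2n^{-\sigma})^{m/2}\le(8n^{-\sigma})^r=O(n^{-3}).$$
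A union bound over $(u,v)$ finishes the proof. ∎

*Proof of part 1.* We bound the probability that (6) holds and the algorithm fails. All probabilities below are unconditional.

**Step 1: every true arc is kept.** Let $(u,v)\in A$ and $j=h(u)-h(v)$. By (6), $c(u,v)\le T$ and $c(v,u)\ge j/2-T$. So the arc is dropped only if
$$d(u,v)>k+\max\{0,\ j/2-2T\}.$$
By (5), this has probability at most $\theta^{j/2-2T-1}\alpha$. By Lemma 1, the sum over all true arcs is at most
$$n\alpha\sum_{i\ge1}\theta^{i/2-2T-1}=O(n\alpha).$$

**Step 2: no true arc is reversed.** If $F$ contained both $(u,v)$ and $(v,u)$, both counts $c$ would be at most $T$. Both dissents would then be at most $k<N/2$, although they sum to $N$. So $F$ has no 2-cycles. In particular, once $A\subseteq F$, every other arc of $F$ lies on an unconnected pair. Call such arcs *spurious*.

**Step 3: spurious arcs close no cycle.** Let $(y,x)\in F$ be spurious. Since $c(y,x)\le T$, (6) gives $g(y,x)\le4T$. Using (6) again,
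$$\max\{0,\ c(x,y)-T\}\le g(x,y)\le s(y,x):=h(y)-h(x)+4T.$$
Hence the event
$$E_{yx}=\{s(y,x)\ge0\ \text{ and }\ d(y,x)\le k+s(y,x)\}$$
occurs. This event depends only on the votes on $\{x,y\}$, and (5) gives $\mathbb P(E_{yx})\le M^{s(y,x)}\beta$.

Suppose that $A\subseteq F$ and $F$ has a simple cycle. Since $G$ is acyclic, the cycle has $m\ge1$ spurious arcs $(y_1,x_1),\dots,(y_m,x_m)$, listed in cyclic order. By Step 2 they lie on distinct unordered pairs, so the events $E_{y_ix_i}$ are independent. Consecutive spurious arcs are joined by a possibly empty path in $G$. Transitivity therefore gives $y_{i+1}\in\{x_i\}\cup\Gamma(x_i)$, with indices modulo $m$. Moreover,
$$\sum_i s(y_i,x_i)=4Tm-\sum_i\big(h(x_i)-h(y_{i+1})\big).$$
The union bound over all such sequences of length $m$ is thus at most
$$\Big(M^{4T}\beta\sum_{x\in V}\ \sum_{y\in\{x\}\cup\Gamma(x)}M^{-(h(x)-h(y))}\Big)^m\le z^m,\qquad z=2M^{4T}n\beta,$$
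where Lemma 1 bounds the inner sum by $\sum_{i\ge0}M^{-i}\le2$. Finally, $\min\{1,\sum_{m\ge1}z^m\}\le2z$.

The total failure probability is $O(n\alpha+n\beta+1/n)$, and (4) proves part 1. ∎

### B.3 The lower bound

A *directed matching* is a set of vertex-disjoint arcs, and is therefore a transitive DAG. Let $L(x,y)$ be the likelihood ratio of the observed votes on $\{x,y\}$ under "$(x,y)\in A$" against "unconnected".

**Lemma 3.** *Draw a directed matching $G$ with probability proportional to $\lambda^{|A|}$, and let $W$ be its set of isolated vertices. For any procedure that outputs a ranking, adaptive or not, put*
$$Z=\lambda\sum_{\substack{x,y\in W\\ y\text{ ranked before }x}}L(x,y).$$
*Then $\mathbb P(\text{success})\le\mathbb P(Z<t)+1/t$ for every $t>0$.*

*Proof.* Fix the procedure's internal randomness, so that the transcript $\tau$ determines the ranking. Suppose $\mathbb P(G,\tau)>0$ and the ranking is correct for $G$. For each $(x,y)$ in the sum, $G+(x,y)$ is a directed matching, and
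$$\mathbb P(G+(x,y),\tau)=\lambda L(x,y)\,\mathbb P(G,\tau).$$
For fixed $\tau$, the map $(G,(x,y))\mapsto G+(x,y)$ is injective, because $(x,y)$ is the only backward arc of the image. Summing over $\tau$, $G$ and $(x,y)$ gives $\mathbb E[Z\mathbf 1_{\rm success}]\le1$. Markov's inequality finishes the proof. ∎

Under this prior, any $j$ given arcs are all present with probability at most $\lambda^j$. Hence
$$\mathbb E|A|\le\lambda n^2,\qquad\mathbb P(|A|\ge j)\le(e\lambda n^2/j)^j.\tag{7}$$

*Proof of part 2.* First suppose $\delta_2\ge\rho$. Every $(x,y)\in H_k$ satisfies
$$L(x,y)=e^{\Lambda(q_0N-d(x,y))}\ge1.\tag{8}$$
We show that the success probability is at most $800/(n\beta)+o(1)$, which suffices by (4). We may assume $n\beta\ge160$.

Take $\lambda=1/(20n)$. By (7) with $j=\lceil n/4\rceil$, we have $|W|\ge n/2$ with probability $1-o(1)$. Condition on such a $G$, and fix a split of $W$ into two halves whose sizes differ by at most one. The number of arcs of $H_k$ from the second half to the first is binomial, with mean at least $\beta n^2/20$ for large $n$. It falls below $\beta n^2/40$ with probability at most $e^{-\beta n^2/160}\le e^{-n}$.

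There are at most $2^n$ splits. So with probability $1-o(1)$, every ranking has at least $\beta n^2/40$ backward arcs of $H_k$ inside $W$. Then (8) gives $Z\ge n\beta/800$, and Lemma 3 applies.

Now suppose $\delta_2<\rho$. Fix $\lfloor n/2\rfloor$ disjoint pairs, and form $G$ by orienting them independently and uniformly. Success requires guessing every orientation, and the orientations remain independent given the votes. The optimal guess is the majority. By (3), it errs with probability at least $\mathbb P(\mathrm{Bin}(N,\delta_1)>N/2)=\Omega(p_N)$. The success probability is therefore at most $e^{-\Omega(np_N)}=O(1/(np_N))$. ∎

*Proof of the threshold formula.* If $N=(\ln n-\kappa\ln\ln n)/I+t$ with $t$ bounded, then $np_N=(1+o(1))I^\kappa e^{-It}$. Apply part 1 with $t$ large and positive, and part 2 with $t$ large and negative. The optimal success probability is monotone in $N$, since evaluators can be ignored. ∎

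## Appendix C: Proof of Theorem 2

**Learning.** The graph $H_k$ has no 2-cycles, so it equals $G$ with probability at least $1-n^2(\alpha+\beta)$.

Conversely, split $V$ into two halves. Make each pair from the first half to the second an arc independently with probability $\frac12$. The resulting graph is transitive, and the pairs are independent testing problems. By (8), each has Bayes error at least $\beta/2$. Exact learning therefore succeeds with probability at most $(1-\beta/2)^{\lfloor n^2/4\rfloor}$. By (4), the transition occurs at $n^2p_N=\Theta(1)$, which is part 1.

**The inequality $B<I$.** The strictly convex function $a+b$ has its minimum value $2B$ at
$$q_B=\frac{\sqrt{\delta_1}}{\sqrt{\delta_1}+\sqrt{1-\delta_1}}.$$
With $x=\Lambda/2$,
$$b(q_B)-a(q_B)=\ln\tfrac1{\delta_2}+x\tanh\tfrac x2-\ln\cosh x>0,$$
because strict concavity gives $\ln\cosh x=\int_0^x\tanh t\,dt<x\tanh\frac x2$. Thus $b(q_B)>B$ and $q_B\ne q_*$. It follows that $2B<a(q_*)+b(q_*)=2I$.

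**Lower bound for DAGs.** Fix $\xi>0$ small enough that $(1-\xi)b(q_B)>B$, and let $N=\lfloor(1-\xi)\ln n/B\rfloor$. Let $\alpha'$ and $\beta'$ be the probabilities that $d(u,v)=\lfloor q_BN\rfloor$ for a true arc and for an unconnected pair, respectively. On this event $L(u,v)=\alpha'/\beta'$. By (3),
$$n\beta'\to0,\qquad n^2\alpha'\beta'=n^{2\xi-o(1)}\to\infty.$$

Take disjoint sets $X,Y,S$ of size $m=\lfloor n/3\rfloor$, and include all arcs from $X$ to $Y$. Independently give each $v\in S$ one arc, chosen uniformly from
$$\{(v,x):x\in X\}\cup\{(y,v):y\in Y\}.$$
Each such $v$ is a source or a sink, so the graph is acyclic. In a correct ranking, $v$ precedes some vertex of $X$ exactly when it is a source. Success therefore requires solving $m$ independent binary tests.

Consider the votes between $v$ and $X\cup Y$, and let $\mathbb P_0$ be their law when all these pairs are unconnected. Relative to $\mathbb P_0$, the two hypotheses have densities
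$$R_1=\frac1m\sum_{x\in X}L(v,x),\qquad R_2=\frac1m\sum_{y\in Y}L(y,v).$$
These are independent under $\mathbb P_0$. The Bayes error is therefore
$$\tfrac12\mathbb E_0\min\{R_1,R_2\}\ge\frac{\alpha'}{2m\beta'}\big(1-(1-\beta')^m\big)^2=(\tfrac12-o(1))\,m\alpha'\beta'.$$
All $m$ tests are correct with probability at most $e^{-\Omega(n^2\alpha'\beta')}\to0$.

**Upper bound for DAGs.** The next lemma uses one witness arc per vertex, in the spirit of sample compression (Littlestone and Warmuth 1986).

**Lemma 4.** *Delete each arc of a DAG $G$ independently with probability $p$. With probability at least $1-np$, the descendant count in the remaining graph strictly decreases along every arc of $G$.*

*Proof.* For each non-sink $u$, choose an out-neighbor $v_u$ in $G$ with the largest remaining descendant count, breaking ties in a fixed order. No out-neighbor of $u$ can reach $u$, so $v_u$ is independent of the deletions among arcs leaving $u$. Hence $(u,v_u)$ survives with probability $1-p$. In that case $u$ has more descendants than $v_u$, and so more than every out-neighbor. Take a union bound over $u$. ∎

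Fix $\xi>0$ and let $N=\lceil(1+\xi)\ln n/J\rceil$. Choose $q$ for which the minimum defining $J$ exceeds $J/(1+\xi)$. By (2), $H_{qN}\subseteq A$ with probability $1-o(1)$, and $\alpha(qN)=o(1/n)$. Lemma 4, applied to $H_{qN}\cap A$, shows that ranking $H_{qN}$ by descendant count succeeds with probability $1-o(1)$. ∎

## Appendix D: Proof of Theorem 3

Write $\mu=\ln(1/\rho)=a(\frac12)$, and fix a small $\xi>0$.

**Upper bound, for all DAGs.** Choose $q\in(\delta_1,\frac12)$ with $(1+\xi)a(q)>\mu$. We test whether $(u,v)\in A$ in two stages.

1. Draw $\lceil(1+\xi)\ln n/\mu\rceil$ votes, and reject if more than a fraction $q$ dissent.
2. Otherwise, repeat this check with $\lceil C'\ln n\rceil$ fresh votes, and accept if it passes.

For a large constant $C'$, (2) shows that a true arc is rejected with probability $o(1/n)$. Any other ordered pair reaches the second stage with probability $o(1)$, and is accepted with probability at most $n^{-3}$.

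Run depth-first search on $V$, testing $(u,v)$ only when $u$ is the current vertex and $v$ is unvisited. Output the reverse finishing order. With exact answers, this is a topological order of $G$. The exact run tests each unordered pair at most once. At most $n-1$ of its tests concern true arcs, since each such test discovers a new vertex.

By a union bound, the noisy run coincides with the exact run with probability $1-o(1)$. The expected number of second stages along the exact run is $o(n^2)$. By Markov's inequality, a budget of $(1+2\xi)\binom n2\ln n/\mu$ suffices with probability $1-o(1)$.

**Lower bound, for transitive DAGs.** Let $\ell=(1-\xi)\ln n/\mu$, and suppose the budget is at most $(1-\xi)\binom n2\ell$. Then at least $\xi\binom n2$ pairs receive at most $\ell$ votes.

Use Lemma 3 with $\lambda=n^{-1-\xi/4}$. By (7), with probability $1-o(1)$ all but $o(n^2)$ pairs lie inside $W$. Draw all potential votes in advance. For a pair inside $W$, the log-likelihood ratio of either orientation is a random walk with bounded steps and drift
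$$\tfrac12\ln(2\delta_1)+\tfrac12\ln(2(1-\delta_1))=-\mu.$$
By Kolmogorov's maximal inequality, both walks stay above $-(1-\xi/2)\ln n$ for the first $\ell$ steps with probability $1-O(1/\ln n)$. By Markov's inequality, with probability $1-o(1)$ only $o(n^2)$ pairs inside $W$ violate this.

Whichever pairs the procedure chooses, at least $\xi n^2/4$ pairs inside $W$ therefore end with both likelihood ratios at least $n^{-1+\xi/2}$. Each of them has one backward orientation. So with probability $1-o(1)$,
$$Z\ge n^{-1-\xi/4}\cdot\frac{\xi n^2}4\cdot n^{-1+\xi/2}=\frac\xi4\,n^{\xi/4}.$$
Lemma 3 shows that the success probability tends to zero. Letting $\xi\to0$ completes the proof. ∎
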